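# Large-Margin Structured Learning Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

On data with margin δ and radius R, the minibatch perceptron converges after at most R²/δ² updates, however many processors share the decoding. It is natural to hope that a better architecture could shorten this chain of updates, as is possible in binary classification. We show that for structured prediction this would amount to parallelizing all computation. We construct one model whose features and exact decoder run in polylogarithmic parallel time, and whose learning problem at R²/δ² ≤ T+1 contains every computation of depth T. Consequently, a learner with polynomially many processors and parallel time (R/δ)^1.99 would give every problem in P polynomial-size circuits of depth n^ε, for every ε > 0. The learner may inspect the decoder, use any hypothesis, and be right only 1% of the time. No cryptography is needed if its sample size is dimension-free, like the perceptron's, and pseudorandom functions extend the result to any polynomial sample size. By contrast, models decoded by dynamic programming parallelize as well as binary classification.

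## 1 Introduction

The structured perceptron (Collins, 2002) can train any linear model that has a decoder, but each of its updates waits for the previous one. Parameter mixing (McDonald et al., 2010), asynchronous updates (Gimpel et al., 2010) and minibatches (Zhao and Huang, 2013) all try to relax this dependency. Zhao and Huang obtain large speedups in practice, yet their bound of R²/δ² updates is the same for every minibatch size. This leaves a basic question: does that sequential cost belong to the perceptron, or to the learning problem?

Existing results point in two directions. On one hand, binary classification can be learned in parallel time Õ(R/δ) (Long and Servedio, 2013), so the perceptron is not optimal there. Long and Servedio ask whether even polylogarithmic time is possible.

On the other hand, parallel convex optimization has strong oracle lower bounds (Nemirovski, 1994; Bubeck et al., 2019). These do not settle our question, for two reasons. A real decoder is a program, which the learner can read. Moreover, the learner need not find a weight vector at all, since any accurate predictor will do.

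We remove both restrictions, and make the following contributions:

- We embed an arbitrary computation into a model with a fast *exact* decoder, at one unit of R²/δ² per layer of gates (Section 3).
- We turn any parallel learner for this model into a method for reducing the depth of all circuits (Section 4). Beating the exponent of the minibatch perceptron is then *equivalent* to such a depth reduction. In particular, the structured version of Long and Servedio's question has a negative answer under standard assumptions.
- We reduce learning for tagging and chart parsing to binary classification with polylogarithmic overhead (Section 5). Thus the optimal exponent of R/δ is at most 1 for dynamic programming, while under the same kind of assumptions it is exactly 2 for general decoders.

## 2 Parallel Learning: Models and Learners

An algorithm is in NC if it runs in polylogarithmic time on polynomially many processors. Circuits have fan-in two, and their size counts inputs and gates. Circuit depth measures parallel time up to polylogarithmic factors.

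A **model** assigns to inputs $x\in\{0,1\}^n$ the output set $\mathcal Y(x)=\{0,1\}^L$ and a feature map $\mathbf\Phi(x,y)\in\mathbb Q^d$, where $L$ and $d$ depend only on $n$ and are polynomially bounded. We require NC algorithms for $\mathbf\Phi$ and for **decoding**: given any $x$ and any rational $\mathbf w$, return a maximizer of $\mathbf w\cdot\mathbf\Phi(x,y)$. Hence neither features nor inference can be the bottleneck.

Write $\Delta\mathbf\Phi(\langle x,y,z\rangle)=\mathbf\Phi(x,y)-\mathbf\Phi(x,z)$. A set of examples is **$M$-separable** if there are a unit vector $\mathbf u$ and numbers $R,\delta>0$ with $R^2/\delta^2\le M$ such that

$$\mathbf u\cdot\Delta\mathbf\Phi(\langle x,y,z\rangle)\ge\delta,\qquad \|\Delta\mathbf\Phi(\langle x,y,z\rangle)\|\le R$$

for every example $(x,y)$ and every $z\ne y$.

A **learner** for a model is a family of randomized circuits, one for each pair of integers $M\le n$. The circuit receives independent training examples and a fresh test input from a distribution with $M$-separable support. For every such distribution, it must return the correct test output with probability at least $1/100$.

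This definition places no restriction on the hypothesis. Depth counts training and prediction together, since otherwise training could be postponed until test time. We call a learner **frugal** if it uses at most $M^{O(1)}n^{1-\varepsilon}$ examples for some constant $\varepsilon>0$. This includes every polynomial margin-based sample bound.

**Algorithm 1** Minibatch perceptron on fresh examples.

```
w ← 0
repeat M + 1 times
    decode m fresh examples with w              ▷ in parallel
    C ← the triples ⟨x, y, z⟩ whose decoded output z differs from y
    if C = ∅ then return w
    w ← w + (1/|C|) Σ_{c ∈ C} ΔΦ(c)
```

Our baseline is a standard consequence of Zhao and Huang's convergence theorem.

**Theorem 1** (baseline). *Every model has a frugal learner of polynomial size, depth $M\cdot\mathrm{polylog}(n)$ and accuracy 99%.*

*Proof.* After $t$ updates, Algorithm 1 has $t^2\delta^2\le\|\mathbf w\|^2\le tR^2$ (Zhao and Huang, 2013, proof of Theorem 1). So $t\le M$, and the algorithm returns. The returned vector has error above $1/200$ with probability at most $(M+1)e^{-m/200}$. This is at most $1/200$ for some $m=O(\log 2M)$. Each iteration, and the final decoding, is in NC. □

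## 3 Embedding a Computation in a Model

A **program** $\pi$ is a layered Boolean circuit with fixed input values. Let $T\ge1$ be its number of layers of gates. Its **trace** $h_j$ lists the values of layers $1,\dots,j$. Checking a claimed trace and extending it by one layer are both in NC.

The idea is to make the traces *incorrect outputs*. A weight vector can rank the correct output above them only by correlating with their features. The decoder can then read the traces out of the weights.

Inputs have the form $x=(\pi,r)$, where $r$ is a query. We use an encoding of length $n$ in which the input values of $\pi$ appear as individual bits, and we pad traces to $n$ bits. The construction takes two NC subroutines, to be specified in Section 4:

- CHECK$(x,a)$ accepts or rejects an answer $a\in\{0,1\}^n$;
- SOLVE$(x,h_T)$ proposes an answer, given the full trace.

We call $x$ **good** if CHECK accepts SOLVE$(x,h_T)$ and no other answer.

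### 3.1 Features

Let $g=24n^3$, let $q$ be the least prime with $q\ge4g^6n$, and put

$$\alpha=\lfloor q/g^2\rfloor,\qquad\beta=g^2q,\qquad d=nq^2.$$

A string $h\in\{0,1\}^n$ defines the polynomial $P_h(X)=\sum_i h[i]X^{i-1}$ over $\mathbb F_q$. The **graph** of $h$ is the set of $q$ points $(\xi,P_h(\xi))$, for $\xi\in\mathbb F_q$.

Split the $d$ coordinates into $n$ blocks, each indexed by $\mathbb F_q^2$. Let $\mathbf v_j$ be the indicator vector of the graph of $h_j$, placed in block $j$. These vectors are orthogonal and have norm $\sqrt q$.

We also need a set of small perturbations:

$$W=\{\sigma'+\sigma''/g^2:\ \sigma',\sigma''\in\{0,\pm1\}^d,\ |\mathrm{supp}\,\sigma'|\le\alpha,\ |\mathrm{supp}\,\sigma''|\le\beta\}.$$

Every $\sigma\in W$ satisfies

$$\|\sigma\|\le\sqrt\alpha+\sqrt\beta/g^2\le2\sqrt q/g.\tag{1}$$

Let $\mathrm{top}_k(\mathbf w)$ be the sum of the $k$ largest absolute values in $\mathbf w$. Then

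$$N(\mathbf w):=\max_{\sigma\in W}\sigma\cdot\mathbf w=\mathrm{top}_\alpha(\mathbf w)+\mathrm{top}_\beta(\mathbf w)/g^2,$$

and sorting finds a maximizer in NC.

There are four kinds of output:

| Kind | The string $y$ encodes | $\mathbf\Phi(x,y)$ |
|---|---|---|
| answer | an $a$ accepted by CHECK | $\mathbf 0$ |
| partial | $(j,h_j,\sigma)$, with $1\le j\le T$ and $\sigma\in W$ | $-\mathbf v_j+(2(T-j)+1)\sigma$ |
| failure | $h_T$, provided CHECK rejects SOLVE$(x,h_T)$ | $\mathbf 0$ |
| junk | anything else | $-\mathbf v_1$ |

The first two bits of $y$ give its claimed kind. We use any injective encodings of a common polynomial length that can be computed and inverted in NC. Because traces can be checked in NC, so can the kind of an output, and $\mathbf\Phi$ is in NC. If $x$ does not parse, all its features are zero.

### 3.2 Exact Decoding

The decoder uses the list-decoding algorithm of Sudan (1997). We include the proof to show that it is parallel.

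**Lemma 1.** *Given $H\subseteq\mathbb F_q^2$ with $|H|\le\beta$, one can compute in NC a list containing every $h\in\{0,1\}^n$ whose graph has more than $\alpha$ points in $H$.*

*Proof.* Consider polynomials $Q(X,Y)$ with $X$-degree at most $\lfloor\alpha/2\rfloor$ and $Y$-degree at most $2g^4$. They have more than $(q/2g^2)\cdot2g^4=\beta$ coefficients. So some nonzero $Q$ vanishes on $H$, and linear algebra finds one in NC (Mulmuley, 1987).

For $h$ as in the statement, $Q(X,P_h(X))$ has degree at most $\alpha/2+2g^4n\le\alpha$ and more than $\alpha$ roots. It is therefore zero, and $P_h$ is a root of $Q$ in the variable $Y$, of some multiplicity $1\le\mu\le2g^4<q$.

Put $Q_1=\partial_Y^{\mu-1}Q$. Then $Q_1(X,P_h)=0$, while $\partial_YQ_1(X,P_h)$ is a nonzero polynomial of degree less than $q$. The latter is nonzero at some $\xi\in\mathbb F_q$. Newton's iteration for $Q_1$ modulo $(X-\xi)^n$, started at the constant $P_h(\xi)$, recovers $P_h$ in $\lceil\log_2n\rceil$ steps. Each step is in NC. We try all triples $(\mu,\xi,P_h(\xi))$ in parallel. □

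**Algorithm 2** Exact decoding.

```
function DECODE(x, w)
    for j ← 1 … T in parallel do
        H_j ← β coordinates of block j with the largest absolute weights
        list-decode H_j, and check whether the list contains h_j
    J ← the largest j for which h_j was found, or 0 if there is none
    compute h_1, …, h_min(J+1,T)                ▷ at most one new layer
    σ ← a maximizer of σ·w over W
    Z ← the partial outputs (j, h_j, σ) for j ≤ min(J+1, T)
    if J = T then
        add SOLVE(x, h_T) to Z if accepted, else add the failure output
    return a highest-scoring member of Z
```

**Lemma 2.** *Algorithm 2 is in NC and returns an exact maximizer for every $x$ and $\mathbf w$.*

*Proof.* Every step is in NC, since the traces before $h_J$ are its prefixes. The best partial output with index $j$ has score

$$s_j=-\mathbf v_j\cdot\mathbf w+(2(T-j)+1)N(\mathbf w).$$

Junk outputs score at most $s_1$. If $J=T$, then $Z$ contains outputs with scores $s_1,\dots,s_T$ and $0$, so it contains a maximizer.

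Suppose $J<T$, and let $j>J$. By Lemma 1, the graph of $h_j$ has at most $\alpha$ points in $H_j$. Each weight in block $j$ outside $H_j$ has absolute value at most $\mathrm{top}_\beta(\mathbf w)/\beta$. Thus

$$|\mathbf v_j\cdot\mathbf w|\le\mathrm{top}_\alpha(\mathbf w)+(q/\beta)\,\mathrm{top}_\beta(\mathbf w)=N(\mathbf w),$$

which gives

$$2(T-j)N(\mathbf w)\le s_j\le2(T-j+1)N(\mathbf w).$$

It follows that $s_{J+1}\ge s_{J+2}\ge\dots\ge s_T\ge0$. So no later partial output, answer or failure outscores the member of $Z$ with index $J+1$. □

### 3.3 Margin

**Lemma 3.** *Fix a program with $T$ layers. The good inputs of length $n$ with this program, labeled with their answers, are $(T+1)$-separable.*

*Proof.* A good input has one answer and no failure output. Hence every incorrect output has $\Delta\mathbf\Phi=\mathbf v_j-\mathbf e$ for some $j$ and $\mathbf e$. With $\eta=1/(6T)$,

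$$\|\mathbf e\|\le4T\sqrt q/g\le\eta\sqrt{q/T}\qquad\text{(Eq. 1 and }g\ge24T^3).$$

Take the unit vector $\mathbf u=\sum_j\mathbf v_j/\sqrt{Tq}$, which does not depend on the query. We bound the two quantities separately:

1. The margin is at least $\mathbf u\cdot\mathbf v_j-\|\mathbf e\|\ge(1-\eta)\sqrt{q/T}$.
2. The radius is at most $\|\mathbf v_j\|+\|\mathbf e\|\le(1+\eta)\sqrt q$.

Together they give

$$\frac{R^2}{\delta^2}\le T\Big(1+\frac{4\eta}{(1-\eta)^2}\Big)\le T+\frac23\cdot\frac{36}{25}<T+1.\qquad\square$$

## 4 From Parallel Learners to Shallow Circuits

To compute with a learner we must supply training labels, which seem to require the very computation we want to speed up. We give two ways around this difficulty.

### 4.1 Frugal Learners

In the first model, $\mathcal M_1$, the query $r$ marks a subcircuit of $\pi$ that is closed under predecessors. The answer is the list of its gate values, padded with zeros. CHECK verifies these values gate by gate, and SOLVE copies them from $h_T$. Every well-formed input is good.

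**Theorem 2.** *Suppose $\mathcal M_1$ has a frugal learner of depth $D(n,M)$ and size $Z(n,M)$. Then there is a constant $\kappa$ such that every circuit of sufficiently large size $S$ and depth $T$ has an equivalent circuit of*

$$\text{depth }\ D(S^\kappa,T+1)+O(\log S)\quad\text{and size }\ O\big(S\cdot Z(S^\kappa,T+1)+S^3\big).$$

*Proof.* Let $C$ be the circuit. Adding copy gates makes it layered, with $O(S^2)$ gates. Put $n=S^\kappa$, $M=T+1\le S$ and $k=\lceil n^{1-\varepsilon/2}\rceil$, where $\varepsilon<1$ is the constant in the definition of frugality. For large $\kappa$, a description of $k$ copies of $C$ and a query fits in $n$ bits. The number $t$ of training examples then also satisfies

$$t/k\le S^{O(1)}n^{-\varepsilon/2}\le1/200.$$

1. *A circuit for any distribution.* Let $\mu$ be any distribution on inputs of $C$. Draw $c_1,\dots,c_k$ independently from $\mu$, and let $\pi$ run $k$ copies of $C$ side by side on them. To generate an example, choose a uniform index $i$ and mark copy $i$. Its label encodes the trace of $C$ on $c_i$.

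   By Lemma 3, this distribution is $M$-separable for every choice of $c_1,\dots,c_k$. So the learner is correct with probability at least $1/100$. The test index occurs in training with probability at most $t/k$. Hence, with probability at least $1/200$, the learner is correct on an index that did not occur.

   By averaging, we can fix the training indices, a test index $i$ different from them, the learner's coins, and all $c_j$ with $j\ne i$, while keeping success probability at least $1/200$ over $c_i\sim\mu$. All training labels are now constants. Every other bit given to the learner is a constant or a bit of $c_i$. We obtain a circuit of depth $D(n,M)$ that outputs the encoded trace of $C$ on a set of $\mu$-measure at least $1/200$.

2. *Covering all inputs.* Apply step 1 repeatedly, with $\mu$ uniform on the inputs not yet handled. There are at most $2^S$ inputs, so $200S$ circuits handle them all.

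   Run these circuits in parallel. Check each proposed trace against $C$ and its input, and return the output values from a valid trace. With answers written verbatim, this takes depth $O(\log S)$ and size $O(S^3)$. □

The minibatch perceptron supplies the converse, so we obtain an exact characterization.

**Corollary 1.** *For each $0\le\theta<1$, the following are equivalent.*

1. *Every model has a frugal learner of polynomial size, depth $M^\theta\,\mathrm{polylog}(n)$ and accuracy 99%.*
2. *$\mathcal M_1$ has such a learner with accuracy 1%.*
3. *Every circuit of size $S$ and depth $T$ has an equivalent circuit of size $\mathrm{poly}(S)$ and depth $T^\theta\,\mathrm{polylog}(S)$.*

*For $\theta=0$, they are equivalent to $\mathrm P\subseteq\mathrm{NC/poly}$. For any $\theta<1$, they imply that every problem in P has polynomial-size circuits of depth $O(n^\varepsilon)$ for every $\varepsilon>0$.*

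*Proof.* Statement 1 implies 2, and Theorem 2 shows that 2 implies 3. Applying 3 to the circuit of Theorem 1 gives 1.

For $\theta=0$, statement 3 clearly gives $\mathrm P\subseteq\mathrm{NC/poly}$. Conversely, that inclusion gives shallow circuits for circuit evaluation, into which we can hardwire any circuit. Finally, applying statement 3 a constant number $j$ of times keeps the size polynomial and gives depth $T^{\theta^j}\mathrm{polylog}(S)$. □

Thus the exponent in $R^2/\delta^2$ is optimal as soon as *some* problem in P needs depth $n^\varepsilon$ at polynomial size, for *some* $\varepsilon>0$. Time-lock puzzles (Rivest et al., 1996) rely on much more specific assumptions of this kind. The corollary also shows that an unconditional bound would separate P from NC.

### 4.2 Learners with Many Examples

A learner with more than $n$ examples can memorize the labels used above. To prevent this, we let the program compute a key that decrypts an unlimited supply of answers.

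Assume there is a **pseudorandom function** $F_K:\{0,1\}^\lambda\to\{0,1\}^\lambda$, with $\lambda$-bit keys, that is computable in NC and secure against polynomial-size circuits. This follows from standard number-theoretic or lattice assumptions (Naor and Reingold, 2004; Banerjee et al., 2012). We use two consequences.

**Garbled circuits** (Yao, 1986; see Applebaum et al., 2006). For every circuit $C'$ of size $\mathrm{poly}(\lambda)$ and depth $T$, there are a randomized encoding Enc and a circuit $E$, of size $\mathrm{poly}(\lambda)$ and depth $T\,\mathrm{polylog}(\lambda)$, such that:

- (a) $E(\mathrm{Enc}(c))=C'(c)$ always;
- (b) for fixed randomness, each bit of $\mathrm{Enc}(c)$ depends on at most one bit of $c$;
- (c) if $C'(c)=C'(c')$, then polynomial-size circuits distinguish $\mathrm{Enc}(c)$ from $\mathrm{Enc}(c')$ with negligible advantage, uniformly over such pairs.

The depth bound holds because $E$ makes a constant number of calls to $F$ per gate.

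**Puzzles with unique solutions.** The map $G(a)=(F_a(0),F_a(1))$ is a pseudorandom generator and hence one-way. Following Valiant and Vazirani (1986), choose $a_0\in\{0,1\}^\lambda$, $i\in\{2,\dots,\lambda+1\}$ and an affine map $B:\mathbb F_2^\lambda\to\mathbb F_2^i$ uniformly. The puzzle $\psi=(G(a_0),B)$ asks for an $a$ with $G(a)=G(a_0)$ and $B(a)=0$.

If $G(a_0)$ has $s$ preimages, some $i$ has $s/2^i\in[1/4,1/2]$. For that $i$, pairwise independence gives a unique solution with probability at least $(s/2^i)(1-s/2^i)>1/8$.

Let $\mathcal P$ be the distribution of the puzzle and its solution, conditioned on uniqueness. A circuit that solves puzzles from $\mathcal P$ with probability $p$ inverts $G$ with probability at least $p/(8\lambda)$. So $p$ is negligible for polynomial-size circuits.

In the second model, $\mathcal M_2$, the query is $r=(\psi,\nu,e)$. CHECK tests whether $a$ is a zero-padded solution of $\psi$. SOLVE reads a key $K$ from the last layer of $h_T$ and returns $e\oplus F_K(\nu)$.

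**Theorem 3.** *Assume $F$ is as above, and suppose $\mathcal M_2$ has a polynomial-size learner of depth $D(n,M)$. Then there is a constant $\kappa$ such that every circuit of sufficiently large size $S$ and depth $T$ has an equivalent circuit of polynomial size and depth $D(S^\kappa,M)+O(\log S)$, where $M=T\,\mathrm{polylog}(S)$. Consequently, Corollary 1 holds without the word "frugal", with $\mathcal M_2$ in place of $\mathcal M_1$.*

*Proof.* We treat output bits separately, so let $C$ have one output. Put $\lambda=S$, and define

$$C'(c,K)=\begin{cases}K&\text{if }C(c)=1,\\0^\lambda&\text{otherwise.}\end{cases}$$

Given $c$, consider the following experiment. Choose a uniform key $K$. Let $\pi$ be the layered evaluator $E$ for $C'$, with input $\mathrm{Enc}(c,K)$, and let $M=T\,\mathrm{polylog}(S)$ exceed its depth. For each training or test example, draw $(\psi,a)\sim\mathcal P$ and a uniform $\nu$. Form

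$$x=\big(\pi,(\psi,\nu,a\oplus F_K(\nu))\big),$$

padded to length $n=S^\kappa$, with label $a$. Run the learner, and accept if it returns the test label.

1. *If $C(c)=1$*, the program outputs $K$ by (a), so every input is good. By Lemma 3, the experiment accepts with probability at least $1/100$.

2. *If $C(c)=0$*, we make two changes. First replace $\mathrm{Enc}(c,K)$ by $\mathrm{Enc}(c,0^\lambda)$, using (c). The key now occurs only in calls to $F_K$, so we next replace $F_K$ by a random function. Each change has negligible effect. The distinguishers need not sample from $\mathcal P$, since the puzzles can be fixed by averaging.

   Except with negligible probability, the test value of $\nu$ is new. Its mask is then uniform, so the learner's only information about the test answer is the puzzle $\psi$. The experiment therefore accepts with negligible probability. In particular, it accepts with probability at most $1/200$ for all large $S$, since infinitely many exceptions would give a polynomial-size circuit family breaking $F$.

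Fix all randomness in the experiment. By (b), it becomes a circuit in $c$ of depth $D(n,M)+O(\log S)$. Take $O(S)$ independent such circuits, and accept if at least a $3/400$ fraction accept. Hoeffding's inequality makes the error on each $c$ smaller than $2^{-S}$. Some choice of circuits is therefore correct on every $c$, and the vote adds depth $O(\log S)$.

The proof of Corollary 1 now applies unchanged. □

### 4.3 Per-Token Accuracy

Taggers are usually scored per token. The same conclusions hold for learners that get only 52% of the output bits right in expectation, at an additional polylogarithmic cost in depth.

To see this, encode an answer $a$ as $q$ blocks of equal length. Block $\xi$ is the Hadamard codeword of $P_a(\xi)$, repeated so that the blocks fill the output after its first two bits. Expected accuracy 52% gives accuracy at least 51% with probability at least $1/50$.

In that event, for large $n$, at least $q/200$ blocks agree with their correct codewords in at least 50.5% of positions. By Parseval's identity, each block has this much agreement with at most $10^4$ codewords. Collecting these gives a set $H$ of at most $10^4q\le\beta$ points, containing at least $q/200>\alpha$ points of the graph of $a$. Lemma 1 and CHECK recover $a$ in NC.

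## 5 Parallel Learning with Dynamic Programming

We now show that chart-based taggers and parsers escape the $R^2/\delta^2$ barrier.

In a **forest model**, an NC algorithm maps $x$ to an acyclic hypergraph. Each hyperedge has one head, at most two tails, and a feature vector. The outputs are the derivations of a root node, each of polynomial size, and $\mathbf\Phi$ sums their edge features. Viterbi tagging and CKY parsing have this form. Binary classification is the special case of a root with two leaf edges.

**Theorem 4.** *Suppose binary classification has polynomial-size learners of depth $D(M)\,\mathrm{polylog}(n)$ for every inverse-polynomial error, where $D(M)\ge1$. Then so does every forest model.*

*Proof.* A *fragment* is a derivation with at most one hole. Its *type* is its top node, together with the node at its hole if there is one. A fragment is *gold* if it occurs in the correct derivation.

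1. *Comparisons have a margin.* Let $A$ be gold and let $B\ne A$ have the same type. Substituting $B$ for $A$ gives an incorrect derivation. So $\mathbf\Phi(A)-\mathbf\Phi(B)$ has margin at least $\delta$ and norm at most $R$.

2. *Fragments can be halved.* In a hole-free fragment with $s$ edges, remove the lowest edge whose subtree has more than $s/2$ edges. At most three fragments remain, each with at most $s/2$ edges.

   If there is a hole, remove the lowest such edge on the path to the hole. Then split its side subtree, if any, as before. In either case the fragment consists of at most two edges and five fragments of at most half its size.

3. *Prediction.* Keep at most one champion of each type, starting with the empty fragments. In stage $i$, the candidates are all fragments assembled from at most two edges and five current champions, within the polynomial size bound. There are polynomially many.

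   Given a binary classifier $f_i$, say that $A$ beats $B$ if $f_i$ is positive on $\mathbf\Phi(A)-\mathbf\Phi(B)$ and negative on its negation. A candidate becomes champion if it beats every different candidate of its type.

   Suppose every gold fragment beats all its rivals. By step 2 and induction, every gold fragment with fewer than $2^i$ edges is a champion after stage $i$. So $O(\log n)$ stages produce the correct derivation.

4. *Training.* Train the classifiers in order, on fresh examples. Running the earlier stages on an example gives at most $Q=\mathrm{poly}(n)$ pairs of a gold fragment and a rival. Place them in $Q$ slots and choose a uniform slot. If it is occupied, emit its feature difference times a random sign, labeled by that sign. By step 1, these binary examples are $M$-separable.

   Let $\rho$ be the probability that the slot is occupied. If $f_i$ has error $\epsilon_i$ on emitted examples, some gold comparison in stage $i$ fails with probability at most $2Q\rho\epsilon_i$.

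   Suppose the binary learner needs $t$ examples for expected error $\eta$, and make $\lceil t/\eta^2\rceil$ draws. If $\rho\le\eta$, the failure probability is at most $2Q\eta$ for any classifier. Otherwise, Markov's inequality shows that the draws supply $t$ examples except with probability $\eta$, so $\mathbb E\,\epsilon_i\le2\eta$. Each stage therefore fails with probability at most $4Q\eta$.

An inverse-polynomial $\eta$ gives any desired inverse-polynomial total error. All examples advance through the stages in parallel. The total size is polynomial, and the depth is $D(M)\,\mathrm{polylog}(n)$. □

Long and Servedio (2013) learn halfspaces with normalized margin $\gamma$ to error $\epsilon$, using $\mathrm{poly}(n,1/\gamma,1/\epsilon)$ processors and time $\gamma^{-1}\mathrm{polylog}(n/(\gamma\epsilon))$. Thus every forest model can be learned in depth $(R/\delta)\,\mathrm{polylog}(n)$. Any faster binary learner transfers in the same way.

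## 6 Related Work and Discussions

Minibatch speedups are known for smooth losses (Dekel et al., 2012) and for data with a small spectral norm (Takáč et al., 2013). Karmarkar et al. (2026) give recent parallel algorithms for binary maximum-margin classification. Our results show that a margin and a fast decoder alone do not suffice to shorten the chain of updates polynomially. This applies equally to parameter mixing, asynchronous updates and MIRA with a parallel quadratic solver. Zhao and Huang (2013) leave the last two as directions for further work.

The closest lower bounds restrict either the learner's access or its hypothesis. Nemirovski (1994), Bubeck et al. (2019) and Kornowski and Shamir (2024) work in oracle models, as does Long and Servedio's bound for boosting. Vitter and Lin (1992) prove P-hardness for learning halfspaces by halfspaces, without a large margin.

Our decreasing offsets come from Nemirovski's construction, and the set $W$ plays a role similar to the wall function of Bubeck et al. The new step replaces their hidden random directions with list-decodable encodings of checkable traces. This turns the oracle into a public program that is exact on every weight vector.

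Hardness for arbitrary hypotheses usually rests on cryptography (Kearns and Valiant, 1994), and there are barriers to deriving it from worst-case assumptions (Applebaum et al., 2008). Theorem 2 avoids cryptography because a margin permits learning from far fewer examples than the description length of the target. Its covering step follows the style of Adleman (1978) and Ko (1983). In Theorem 3, the idea of releasing a key through a garbled computation is due to Bitansky et al. (2016).

Theorem 4 combines the tree balancing of Ruzzo (1980) with stagewise training in the style of Ross and Bagnell (2010).

## 7 Conclusions and Future Work

We have shown that large-margin structured learning is as hard to parallelize as general computation, even when decoding is exact and fully parallel. The minibatch perceptron has the optimal exponent unless all circuits can be made polynomially shallower. For frugal learners this equivalence needs no further assumption.

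One limitation is that our hard models use artificial global features, and their difficulty is purely computational. Theorem 4 shows that they must lie outside dynamic programming. Whether binary classification, and with it tagging and chart parsing, can be learned in polylogarithmic time with polynomially many processors is not settled here. It would also be interesting to determine the exponent for spanning-tree and matching decoders, which are used in non-projective parsing and word alignment.
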